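# Optimization, Noise and Bayes: The Exact Trade-off for Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble trained by gradient descent can be reweighted into the Bayesian posterior. Hu and Huang showed that the efficiency of this reweighting stays positive as the width grows, and left open the best trade-off between efficiency and the PAC-Bayesian bound. This paper determines that trade-off exactly for infinitely wide networks of any depth, over all gradient-based training schemes and all importance weights. The answer comes from a conservation law: the network output has a Gaussian component that no such scheme can change. Under mild conditions on the $m$ training points, the best efficiency is $e^{-\Theta(m)}$, and for ReLU networks it equals the efficiency of not training at all. We then determine how fast noise removes the obstruction. If the parameters of a ReLU network are shrunk and perturbed $r$ times during training, the best efficiency satisfies

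$$\log(1/\mathrm{eff}_r)=m\exp\big(-\pi\sqrt{6r}+O(\log (r+2))\big).$$

Hence $(1+o(1))\log^2m/(6\pi^2)$ noise injections are necessary and sufficient for constant efficiency.

## 1 Introduction

Deep ensembles are often used in place of Bayesian posteriors, and experiments suggest that the two can be close [19]. For wide networks trained in all layers they are known to differ [16]. This leaves open whether the difference can be repaired cheaply, for example by changing the loss, perturbing the labels or reweighting the ensemble.

Hu and Huang [12] made the question quantitative. They used gradient flow as a proposal for importance sampling and showed that, for smooth activations, the efficiency does not vanish at infinite width. Their lower bound has an unspecified dependence on the sample size. Our first problem is: **Q1 –** *What is the best sampling efficiency that any gradient-based training can reach?*

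They also traded the PAC-Bayesian bound against efficiency by clipping the importance weights, and left Pareto optimality for future work. Our second problem is: **Q2 –** *What is the Pareto frontier when both the training and the importance weights are optimized?*

Finally, gradient descent injects no noise into the parameters, whereas Langevin dynamics injects it continuously. Our third problem is: **Q3 –** *How many noise injections turn optimization into Bayesian learning?*

We answer the three questions in the infinite width limit. The contributions are as follows:

1) We prove a conservation law. The output splits into independent trainable and frozen Gaussian parts. For smooth activations the split is determined by the Hessian trace.

2) We obtain the exact Pareto frontier, with a scheme that attains every point on it.

3) We show that without noise the optimal efficiency is exponentially small in the sample size. For ReLU networks, training gives no advantage over sampling the prior.

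4) We find the optimal efficiency of ReLU networks with $r$ noise injections. The constant $\pi\sqrt6$ in the exponent is sharp and independent of the depth.

## 2 Background

This section fixes the setting. Related work is in Appendix A, the assumptions are discussed in Appendix B, and the proofs are in Appendices C and D.

**Problem Setup** The inputs $s_1,\dots,s_m\in\mathbb R^{n_0}$ have Gram matrix $G_{ab}=s_a^Ts_b/n_0$, with $G_{aa}=1$ and $|G_{ab}|<1$ for $a\ne b$. The network has $d\ge2$ layers, hidden widths $n_1=\dots=n_{d-1}=n$, and scalar output $y_d$:

$$x_0=s,\qquad y_i=W_ix_{i-1}/\sqrt{n_{i-1}},\qquad x_i=\sigma(y_i).$$

The parameter $\theta=(W_1,\dots,W_d)$ has the standard Gaussian prior $p$. The vector $Y(\theta)\in\mathbb R^m$ collects the training outputs, and $\nabla Y$ is its Jacobian.

The activation is either *ReLU*, $\sigma(y)=\sqrt2\max(y,0)$, or *smooth*, meaning non-affine and $C^3$ with bounded derivatives of orders one to three. Limits are taken as $n\to\infty$ with the data fixed.

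**Bayesian Learning** For a continuous $\mathcal L:\mathbb R^m\to[0,\infty)$, the posterior is $p_*=e^{-\mathcal L(Y)}p/Z_n$. We write $Z=\lim Z_n$. If $\mathcal L$ is a multiple of the empirical loss, the PAC-Bayesian bound for a distribution $\nu$ is an increasing function of

$$\mathbb E_\nu\mathcal L+D_{\rm KL}(\nu\|p)=\log(1/Z_n)+D_{\rm KL}(\nu\|p_*).$$

Thus $D_{\rm KL}(\nu\|p_*)$ measures the excess over the best bound.

**Reweighted Ensembles** A run returns a parameter $\theta$ with law $q$ and a *weight* $\omega\ge0$ with $\mathbb E\omega=1$. The weighted ensemble represents $\nu(A)=\mathbb E[\omega;\theta\in A]$. As in [12], its sampling efficiency is $\mathrm{eff}=1/\mathbb E\omega^2$. The weight is *exact* if $\nu=p_*$.

## 3 Training by Optimization and Noise

A *schedule* with $r\ge0$ injections is a sequence $0<\rho_0<\dots<\rho_r=1$. It may depend on the data but not on $n$. A *scheme* draws $\theta\sim p$ and runs phases $j=0,\dots,r$. Phase $j$ is any procedure whose net effect is

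$$\theta\leftarrow\theta+\nabla Y(\theta)^T\alpha_j+o_P(1),\qquad \alpha_j\in\mathbb R^m,\quad|\alpha_j|=O_P(1),\tag{1}$$

with the error measured in Euclidean norm. Between phases $j$ and $j+1$, noise is injected in a way that preserves the prior:

$$\theta\leftarrow\gamma\theta+\sqrt{1-\gamma^2}\,\xi,\qquad\gamma=\rho_j/\rho_{j+1}.$$

The initialization and the vectors $\xi\sim p$ are independent. The coefficients $\alpha_j$ may depend on anything, including all parameters, future noise and extra randomness.

By Lemma 5(b), Eq. (1) holds for any sequence of steps $\nabla Y(\theta')^Tu$, taken at current or earlier iterates $\theta'$ of the phase, with $\sum|u|=O_P(1)$. It also holds for the continuous-time analogue. This covers gradient flow, SGD, momentum and Gauss–Newton steps, for any time-dependent or randomized loss on the outputs. The method of [12] has $r=0$. Langevin dynamics with an exactly integrated prior term has one injection per step.

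Let $\bar\theta^j$ be the parameter in phase $j$ when the same noise is used and no training is done. Put $\bar\theta=\bar\theta^r$. Each $\bar\theta^j$ has law $p$ and correlation $\rho_j$ with $\bar\theta$. Lemma 5(b) and induction show that the scheme returns

$$\theta=\bar\theta+\sum_{j=0}^r\rho_j\nabla Y(\bar\theta^j)^T\alpha_j+o_P(1).\tag{2}$$

## 4 A Conservation Law

### 4.1 Kernel Decomposition

Consider two networks whose parameters have correlation $\rho$, evaluated at inputs with correlation $t$. Their limiting covariance $\kappa=\kappa^{(d)}$ is given by

$$\kappa^{(1)}(\rho,t)=\rho t,\qquad\kappa^{(i+1)}(\rho,t)=\rho\,\mathbb E[\sigma(y)\sigma(y')],\tag{3}$$

where $y,y'$ are centered Gaussians with variance $\kappa^{(i)}(1,1)$ and covariance $\kappa^{(i)}(\rho,t)$.

Expanding $\sigma$ in Hermite polynomials gives $\kappa=\sum_{k\ge1}\sum_{j\le k}\kappa_{kj}\rho^kt^j$ with $\kappa_{kj}\ge0$. With $G^{\odot j}$ the entrywise power, define

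$$K_k=\sum_j\kappa_{kj}G^{\odot j},\qquad K(\rho)=\sum_k\rho^kK_k,$$

$$K=\sum_kK_k,\qquad\Theta=\sum_kkK_k,\qquad\Omega=\sum_kk^2K_k.$$

Here $K$ is the prior covariance and $\Theta$ is the neural tangent kernel. The third kernel $\Omega$ is finite for smooth activations and infinite for ReLU. Since $\sigma$ is not a polynomial, neither is $\kappa(1,\cdot)$. Together with $G^{\odot j}\to I$, this gives $K\succ0$.

### 4.2 Frozen Part of the Output

Let $\mathsf Y_k\sim\mathcal N(0,K_k)$ be independent and let $\mathsf Y=\sum_k\mathsf Y_k$. The vector $\mathsf Y_k$ is the limit of the part of $Y$ that has Hermite degree $k$ in $\theta$. We write $\mathbb E_*$ for expectation after tilting by $e^{-\mathcal L(\mathsf Y)}/Z$, and set

$$\beta=K^{-1}\mathbb E_*\mathsf Y,\qquad\alpha(k)=\sum_{j=0}^r\rho_j^k\alpha_j,\qquad\mathsf T_\alpha=\sum_kk\,\alpha(k)^T\mathsf Y_k.$$

Conditioning on the data moves the mean of $\mathsf Y_k$ by $K_k\beta$, while training moves $\mathsf Y_k$ by $kK_k\alpha(k)$. To imitate Bayes, a scheme must therefore approximate $1/k$ by a sum of exponentials.

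Call a deterministic $\alpha$ *admissible* if the series $\mathsf T_\alpha$ converges in $L^2$. The admissible $\mathsf T_\alpha$ form a finite-dimensional space $\mathbb T$. Let $\mathsf V$ be the coordinatewise projection of $\mathsf Y$ on $\mathbb T$, and let $\mathsf U=\mathsf Y-\mathsf V$. These vectors are independent. The covariance $\Sigma$ of $\mathsf U$ satisfies, for all $u\in\mathbb R^m$,

$$u^T\Sigma u=\min_\alpha\sum_k\big(u-k\alpha(k)\big)^TK_k\big(u-k\alpha(k)\big).\tag{4}$$

**Theorem 1.** *Fix a schedule and $\varepsilon>0$. There is a statistic $U^\varepsilon(\theta)\in\mathbb R^m$, given by a fixed linear function of finitely many outputs $Y(\gamma_i\theta+\sqrt{1-\gamma_i^2}\,\xi_i)$ with fresh noise $\xi_i\sim p$, such that:*

*(a) Under the prior, $(U^\varepsilon,Y)$ converges in law to a Gaussian pair $(\mathsf U^\varepsilon,\mathsf Y)$ with $\mathbb E|\mathsf U^\varepsilon-\mathsf U|^2\le\varepsilon$.*

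*(b) For every scheme with this schedule, $U^\varepsilon(\theta)-U^\varepsilon(\bar\theta)\to0$ in probability.*

*If $r=0$, then $\Sigma=K-\Theta\Omega^{-1}\Theta$ for smooth activations and $\Sigma=K$ for ReLU.*

For smooth activations and $r=0$, the frozen part $\mathsf U$ is the limit under the prior of

$$Y-\Theta\Omega^{-1}(\nabla Y\,\theta-\Delta Y).$$

The two terms in parentheses drive the energy and entropy changes of [12]. The Laplacian $\Delta Y$ is the Hessian trace.

## 5 Optimal Trade-off between Generalization and Sampling Efficiency

Theorem 1 suggests that a scheme can do no better than to guess $\mathsf U$ from the prior and then sample $\mathsf V$ perfectly. The exact weight would then be the smoothed likelihood

$$w=w(\mathsf U),\qquad w(u)=Z^{-1}\,\mathbb E\,e^{-\mathcal L(u+\mathsf V)}.$$

Let $\Lambda$ be the Lambert function, the inverse of $x\mapsto xe^x$ on $[0,\infty)$. For $\eta>0$ put $\mu_\eta=\mathbb E\Lambda(\eta w)$ and $h_\eta=\Lambda(\eta w)/\mu_\eta$.

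**Theorem 2.** *Fix a schedule.*

*(a) For every scheme, every exact weight has $\limsup\mathrm{eff}\le1/\mathbb Ew^2$. Every weight satisfies, for all $\eta>0$,*

$$\liminf\Big[D_{\rm KL}(\nu\|p_*)+\frac{\mu_\eta}{2\,\mathrm{eff}}\Big]\ \ge\ \mathbb E\Big[h_\eta\log\frac{h_\eta}{w}\Big]+\frac{\mu_\eta}2\,\mathbb Eh_\eta^2.\tag{5}$$

*(b) A single scheme attains all these bounds. Its exact weight $dp_*/dq$ has $\mathrm{eff}\to1/\mathbb Ew^2$. Its weight proportional to $\Lambda(\eta\,dp_*/dq)$ has*

$$\mathrm{eff}\to1/\mathbb Eh_\eta^2,\qquad D_{\rm KL}(\nu\|p_*)\to\mathbb E[h_\eta\log(h_\eta/w)].$$

As $\eta$ runs from $0$ to $\infty$, $h_\eta$ moves continuously from $w$ to $1$, so this curve is the whole Pareto frontier. The optimal rule compresses large weights logarithmically.

For ReLU and $r=0$ we have $\mathsf V=0$ and $w=e^{-\mathcal L(\mathsf Y)}/Z$. The frontier is then attained by doing no training.

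**Corollary 3.** *Let $D=\beta^T\Sigma\beta$ and suppose $\Sigma\preceq\epsilon K$. Then*

$$D/2\le\log\mathbb Ew^2\le2\epsilon\log(1/Z).$$

*Suppose also that $\mathcal L$ is convex. Select one of $M$ runs with the given schedule by any rule, allowing the runs to be dependent. The law $\nu$ of the selected network satisfies $\liminf d_{\rm TV}(\nu,p_*)\ge1-(M+1)e^{-D/8}$.*

The second statement shows that the obstruction persists for approximate sampling.

### 5.1 An Illustrative Example

For regression, take $\mathcal L(Y)=|Y-z|^2/(2\varsigma^2)$ and put $S=K+\varsigma^2I$. A Gaussian integral gives

$$\mathbb Ew^2=\frac{\det S}{\sqrt{\det(S-\Sigma)\det(S+\Sigma)}}\exp\Big(z^T\big[S^{-1}-(S+\Sigma)^{-1}\big]z\Big).$$

Take one hidden layer, $\sigma=\sin$ and orthogonal inputs. Then $\kappa=\rho\sinh(\rho t)/e$, so

$$K=\tfrac{1-e^{-2}}2I,\qquad\Theta=I,\qquad\Omega=\tfrac{5+e^{-2}}2I.$$

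For $r=0$, about a tenth of the prior variance is frozen. With labels $\pm1$ and $\varsigma\to0$, the optimal efficiency is about $e^{-0.21m}$.

## 6 Interpolation by Noise Injection

Let $\mathrm{eff}_r$ be the supremum of $1/\mathbb Ew^2$ over schedules with $r$ injections. To follow its dependence on $m$, we assume, for fixed constants $\ell\in\mathbb N$ and $B$, that

$$m\max_{a\ne b}|G_{ab}|^\ell\le\tfrac12,\qquad\log(1/Z)\le Bm,\qquad|\beta|^2\ge m/B.\tag{6}$$

The first condition holds with high probability for uniformly random inputs when $m$ is at most polynomial in $n_0$.

The other two hold with high probability in regression with fixed $\varsigma$, a bounded target and Gaussian label noise of fixed positive variance. Jensen's inequality bounds $\log(1/Z)$. For the last condition, $\beta=S^{-1}z$, at least half of the eigenvalues of $K$ are at most $2\kappa(1,1)$, and the projection of $z$ on their span has squared norm of order $m$.

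**Theorem 4.** *Assume (6). All constants below depend only on $\sigma,d,\ell,B$.*

*(a) For smooth or ReLU activations, $cm\le\log(1/\mathrm{eff}_0)\le Bm$ with $c>0$.*

*(b) For ReLU and every $r\ge0$,*

$$\log(1/\mathrm{eff}_r)=m\exp\big(-\pi\sqrt{6r}+O(\log(r+2))\big).$$

*The upper bound in (b) also holds for smooth activations.*

For ReLU, take $r\sim x\log^2m/(6\pi^2)$. If $x<1$, the optimal efficiency is $\exp(-m^{1-\sqrt x+o(1)})$. If $x>1$, it tends to one.

## 7 Conclusion

At infinite width, gradient training leaves part of the initialization untouched, and reweighting must pay for that part in full. This determines the Pareto frontier between optimization and Bayesian learning. Without noise the cost is exponential in the sample size. For ReLU networks, $(1+o(1))\log^2m/(6\pi^2)$ injections are necessary and sufficient to remove it.

## A Related Works

**Density of Trained Networks** The closest work is [12], whose setting and two performance criteria we adopt. The density formula for gradient flow also appears in [4], and for flows on Gaussian space in [6]. The Hessian trace of wide networks is analyzed in [15, 12]. These works study a given flow and do not optimize over training procedures.

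**Ensembles and Bayesian Learning** The mismatch between trained ensembles and posteriors is discussed in [16, 22]. It can be avoided by training only the last layer [17, 16] or by changing the model and its prior [9]. Reparameterization and Markov chain methods are studied in [11, 18, 23]. Our noise step is the Crank–Nicolson proposal [5], a form of shrink-and-perturb training [2].

**Tools** Hermite expansions of network kernels follow [7], and the linearization of wide networks is standard [14, 16]. The cusp of the ReLU tangent kernel is known [8]. The Lambert rule for combined KL and $\chi^2$ penalties appears in [13]. Lemmas 8 and 9 adapt Newman's method [21], optimal quadrature for analytic functions [1] and tapered node clustering [24] to our weighted norm. Uniform approximation of $1/x$ is treated in [3].

## B Discussion on the Assumptions

As in [12], the width tends to infinity first and all layers share one learning rate. We make no claim about feature learning, coordinatewise methods such as Adam, or schedules chosen during the run. Freezing the hidden layers also leaves the class (1).

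The scheme in Theorem 2(b) proves attainability and is not tuned for running time. It draws its noise in advance and samples one distribution whose dimension does not depend on the width. That distribution is log-concave when $\mathcal L$ is convex.

The theorems concern the posterior over parameters. For ReLU, $r=0$ and $n_0\ge2$, Theorem 2(a) also holds for the law of the predictor. To see this, take $e_a\perp s_a$ of the same norm and set

$$Q_a=2y_d(s_a)-y_d(s_a\cos h+e_a\sin h)-y_d(s_a\cos h-e_a\sin h).$$

Its limiting variance is $6\kappa(1,1)-8\kappa(1,\cos h)+2\kappa(1,\cos2h)=o(h^2)$.

By Lemma 5, training changes $Q$ by $M\alpha_0+o_P(1)$, where $M$ consists of second differences of $\partial_\rho\kappa(1,\cdot)$. The off-diagonal entries of $M$ are $O(h^2)$, and its diagonal entries are at least $ch$ by Eq. (8). Hence $Y-\Theta M^{-1}Q$ is conserved and approaches $Y$ as $h\to0$. This statistic depends only on predictions and can replace $U^\varepsilon$ in the proof.

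## C Analysis of Infinitely Wide Networks

A *copy* of the parameter is a fixed linear combination of independent draws from $p$ that again has law $p$. Let $Y=\sum_kY_k$ be the decomposition of $Y$ by Hermite degree in $\theta$, and let $K_k^{(n)}=\mathbb EY_kY_k^T$. We use Mehler's formula and the number operator:

$$P_\rho Y:=\mathbb E_\xi Y(\rho\theta+\sqrt{1-\rho^2}\xi)=\sum_k\rho^kY_k,\qquad NY:=\nabla Y\,\theta-\Delta Y=\sum_kkY_k.$$

**Lemma 5.** *The following hold for any finite set of normalized inputs.*

*(a) All moments of $Y$ and $\|\nabla Y\|$ are bounded uniformly in $n$. For finitely many copies with correlations $\rho_{ij}$, the vectors $Y(\theta^i)$ converge jointly to centered Gaussians with covariances $K(\rho_{ij})$. Moreover, $\nabla Y(\theta^i)\nabla Y(\theta^j)^T\to K'(\rho_{ij})$ in probability.*

*(b) For $\theta\sim p$ and fixed $R$, both $\nabla Y(\theta+v)-\nabla Y(\theta)$ and $Y(\theta+v)-Y(\theta)-\nabla Y(\theta)v$ tend to zero in probability, uniformly over $|v|\le R$.*

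*(c) $K^{(n)}_k\to K_k$. For smooth $\sigma$, $\sup_n\sum_kk^3\operatorname{Tr}K_k^{(n)}<\infty$.*

*Proof.* (a) The norms $\|\nabla Y\|$ and $|x_{d-1}|/\sqrt n$ are bounded by polynomials in the $\|W_i\|_{\rm op}/\sqrt n$. Given the hidden layers, $Y$ is Gaussian. This proves the moment bounds.

Let $g_i=\nabla_{x_i}y_d$. We use the master theorem of [26], which allows linear combinations of independent Gaussian matrices. It states that, when the output weights are used only in the last layer, averages over neurons of polynomially bounded functions of the $y_i$ and $\sqrt ng_i$ converge almost surely. The limits follow the Gaussian recursion in which backward matrices are independent of forward ones.

The forward averages give (3), so conditional Gaussianity gives the joint limit. The gradient inner products converge to

$$\sum_{i=1}^d\mathbb E[x_{i-1}x'_{i-1}]\prod_{l=i}^{d-1}\rho\,\mathbb E[\sigma'(y_l)\sigma'(y'_l)],\qquad \mathbb E[x_0x_0']=t.$$

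By the chain rule in (3), this equals $\partial_\rho\kappa$.

(b) Let $\delta$ denote the change from $\theta$ to $\theta+v$. Since $\|W_i\|_{\rm op}=O_P(\sqrt n)$, forward induction gives $|\delta y_i|+|\delta x_i|=O_P(1)$ uniformly in $v$.

The empirical law of $y_i$ has a nondegenerate Gaussian limit, and $\sigma'$ is bounded and continuous away from $0$. Hence $n^{-1}\|\delta\sigma'(y_i)\|_4^4\to0$ uniformly. The master theorem gives $n\|g_i\|_4^4=O_P(1)$, so Cauchy–Schwarz gives $|g_i\odot\delta\sigma'(y_i)|\to0$. Backward induction then yields $|\delta\nabla_{y_i}y_d|\to0$.

The gradient in $W_i$ is the outer product of $\nabla_{y_i}y_d$ and $x_{i-1}/\sqrt{n_{i-1}}$, which proves the first claim. The second follows because $Y$ is locally Lipschitz.

(c) By (a), the uniformly bounded power series $\sum_k\rho^kK_k^{(n)}$ converge to $K(\rho)$ on $[0,1]$. Their coefficients therefore converge.

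For smooth $\sigma$, differentiate the network along $\theta\cos h+\xi\sin h$ up to three times at $h=0$. Given the lower layers, each coordinate of $\partial_h^jy_i$ is Gaussian with variance at most $C\max_{l\le3}|\partial_h^lx_{i-1}|^2/n_{i-1}$. Each coordinate of $\partial_h^jx_i$ is bounded by a polynomial in these Gaussians. By induction, all their moments are bounded uniformly in $n$.

The process $h\mapsto Y$ has covariance $\sum_kK_k^{(n)}\cos^k(h-h')$. The function $\cos^k$ is the characteristic function of a sum of $k$ random signs, whose sixth moment is at least $k^3$. Thus $\sum_kk^3\operatorname{Tr}K_k^{(n)}\le\mathbb E|\partial_h^3Y|^2\le C$. ∎

Combining Lemma 5 with (2) gives, for fresh noise $\xi$ and $0<\gamma\le1$,

$$Y(\gamma\theta+\sqrt{1-\gamma^2}\xi)-Y(\gamma\bar\theta+\sqrt{1-\gamma^2}\xi)=\sum_k\gamma^kkK_k\alpha(k)+o_P(1).\tag{7}$$

For ReLU, the recursion is $\kappa^{(i+1)}=\rho\hat\sigma(\kappa^{(i)})$ with $\hat\sigma'(t)=1-\arccos(t)/\pi$. The linear coefficient of $\hat\sigma$ is $1/2$, and its coefficient of even order $j$ is of size $j^{-5/2}$. Keeping only linear terms in the later layers gives

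$$\kappa_{d-1+j,\,j}\ge cj^{-5/2}\qquad\text{for even }j\ge2.\tag{8}$$

Since $G^{\odot j}\to I$, a vector $\alpha$ is admissible for ReLU exactly when $\alpha_r=0$. For smooth activations every $\alpha$ is admissible, by Lemma 5(c).

*Proof of Theorem 1.* Let $\mathbb H$ be the closed span of the coordinates of all $\mathsf Y_k$. Let $\mathbb D$ be the linear span of the coordinates of $\mathsf Y(\gamma)=\sum_k\gamma^k\mathsf Y_k$ for $0<\gamma<1$. On $\mathbb D$, define the functionals

$$\Phi_\alpha(H)=\sum_kk\,\alpha(k)^T\,\mathbb E[H\mathsf Y_k].$$

They form a finite-dimensional space. Let $\mathbb D_0$ be their common kernel.

Suppose $F\in\mathbb H$ is orthogonal to $\mathbb D_0$. Then $H\mapsto\mathbb E[FH]$ vanishes on the common kernel, so it equals some $\Phi_\alpha$ on $\mathbb D$. Taking $H$ to be the coordinates of $\mathsf Y(\gamma)$ and comparing powers of $\gamma$ gives $\mathbb E[F\mathsf Y_k]=kK_k\alpha(k)$. Hence $F=\mathsf T_\alpha\in\mathbb T$.

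It follows that $\mathbb T^\perp$ lies in the closure of $\mathbb D_0$. In particular, each coordinate of $\mathsf U$ can be approximated by an element of $\mathbb D_0$.

To obtain $U^\varepsilon$, replace each $\mathsf Y(\gamma)$ in these approximations by an average of $Y(\gamma\theta+\sqrt{1-\gamma^2}\xi)$ over $M$ fresh draws. By Lemma 5(a), this average converges, jointly with $Y$, to $\mathsf Y(\gamma)$ plus independent noise of covariance $(K-K(\gamma^2))/M$. A large $M$ gives (a).

By (7), training changes each coordinate of $U^\varepsilon$ by the corresponding value of $\Phi_\alpha$, up to $o_P(1)$. This value is zero for every $\alpha$, which gives (b).

For $r=0$, the space $\mathbb T$ is $\{0\}$ for ReLU. For smooth activations it is spanned by the coordinates of $\sum_kk\mathsf Y_k$. The formulas for $\Sigma$ follow. ∎

*Proof of Theorem 2(a).* Jensen's inequality gives $1/\mathrm{eff}\ge1+\chi^2(\nu\|q)$. Pass to a subsequence along which the left side of (5) converges to its lower limit, which we may assume finite.

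Push $\nu,q,p_*$ forward by $U^\varepsilon$. This increases neither divergence. By Theorem 1, the images of $q$ and $p_*$ converge to the prior and tilted laws of $\mathsf U^\varepsilon$. The images of $\nu$ are tight, because their $\chi^2$ divergences from a tight sequence are bounded.

Both divergences are jointly lower semicontinuous under weak convergence. Take subsequential limits as $n\to\infty$ and then as $\varepsilon\to0$. This bounds the left side of (5) below by

$$\mathbb E\big[h\log(h/w)+\tfrac12\mu_\eta h^2\big]$$

for some $h=h(\mathsf U)\ge0$ with $\mathbb Eh=1$.

The integrand is convex in $h$. Its derivative at $h_\eta$ is the constant $1+\log(\eta/\mu_\eta)$, so $h_\eta$ is the minimizer. For exact weights, the same argument applies to the $\chi^2$ term alone, with $h=w$. ∎

For attainability we need the full law of the trained parameters. Call a fixed linear combination of outputs at finitely many copies a *probe*. Let $\mathbb G$ be the closure of the probes in the seminorm $\limsup_n\|\cdot\|_2$. By Lemma 5(a), finitely many elements of $\mathbb G$ converge jointly to a centered Gaussian vector, and their covariances converge.

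**Lemma 6.** *(a) If $X\in\mathbb G$ and $\theta$ is a copy, then $\bar X=\mathbb E[X\mid\theta]\in\mathbb G$. The conditional law of $X-\bar X$ given $\theta$ converges in probability to a fixed centered Gaussian law.*

*(b) For independent copies $\theta,\xi$, the coordinates of $\nabla Y(\theta)\xi$ are in $\mathbb G$. For admissible $\alpha$, so is $T_\alpha=\sum_kk\,\alpha(k)^TY_k$. The joint limit of $Y$ and the $T_\alpha$ is that of $\mathsf Y$ and the $\mathsf T_\alpha$.*

*Proof.* (a) Take replicas $X_1,X_2,\dots$ of $X$ that are conditionally independent given $\theta$. They lie in $\mathbb G$, and the average of $M$ of them is within $\|X\|_2/\sqrt M$ of $\bar X$.

The variables $X_1-\bar X$ and $X_2-\bar X$ are uncorrelated, hence independent in the limit. For bounded continuous $\phi$, the variance of $\mathbb E[\phi(X-\bar X)\mid\theta]$ is the covariance of $\phi(X_1-\bar X)$ and $\phi(X_2-\bar X)$. It therefore tends to zero.

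(b) Gaussian integration by parts and Lemma 5(a) give

$$\lim_n\mathbb E\Big|\frac{Y(\theta\cos h+\xi\sin h)-Y(\theta)}{\sin h}-\nabla Y(\theta)\xi\Big|^2=\operatorname{Tr}\Big[\frac{2K-2K(\cos h)}{\sin^2h}-2K'(\cos h)+K'(1)\Big].$$

The right side vanishes as $h\to0$.

Next, $P_\rho Y\in\mathbb G$ by (a). For $\rho<1$, its difference quotients in $\rho$ converge to $\sum_kk\rho^{k-1}Y_k$ in $L^2$, uniformly in $n$. For smooth $\sigma$ this also holds at $\rho=1$, by Lemma 5(c) and the inequality

$$\Big|k-\frac{1-\rho^k}{1-\rho}\Big|^2\le k^3(1-\rho).$$

Lemma 5(c) also identifies the limiting covariances. ∎

**Lemma 7.** *Fix an admissible $\alpha$. In each phase $j<r$, take one step $\nabla Y^T\alpha_j$. In phase $r$, follow $\dot\theta=\nabla Y^T\alpha_r$ for unit time, skipping the phase if the flow explodes. The output $\theta^\alpha$ has a law $q^\alpha$ that is mutually contiguous with $p$, and*

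$$\frac{dq^\alpha}{dp}=\exp\big(T_\alpha-\tfrac12\mathbb E\mathsf T_\alpha^2\big)+o_P(1).\tag{9}$$

*If $H$ is a coordinate of $Y$, or $H=T_{\alpha'}$ with $\alpha'$ admissible, then $H(\theta^\alpha)-H(\bar\theta)\to\lim\mathbb E[HT_\alpha]$ in probability.*

*Proof.* **Step 1: an exact density formula.** Put $\gamma=\rho_{r-1}$, $\theta^-=\bar\theta^{r-1}$ and $\tau^2=1-\gamma^2$, with $\gamma=0$ if $r=0$. Given the past $(\bar\theta^j)_{j<r}$, we have $\bar\theta\sim\mathcal N(\gamma\theta^-,\tau^2I)$.

The last phase starts at $\bar\theta+v+o_P(1)$, where $v=\sum_{j<r}\rho_j\nabla Y(\bar\theta^j)^T\alpha_j$. The error depends only on the past, so dropping it changes the law by $o(1)$ in total variation.

Let $g=\alpha_r^TY$, which is zero for ReLU. Holding the past fixed, the output is now the value at time $2$ of the flow $\dot\theta_t=F_t$ from $\theta_0=\bar\theta$. Here $F_t=v$ for $t<1$ and $F_t=\nabla g$ for $t\ge1$. By Lemma 5(b), with probability tending to one this flow exists and moves a bounded distance.

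By Liouville's formula, the log density ratio of the transported conditional law to the original one, evaluated at $\theta_t$, is

$$L_t=\int_0^tX_s(\theta_s)\,ds,\qquad X_s(\theta)=\tau^{-2}\langle F_s,\theta-\gamma\theta^-\rangle-\operatorname{div}F_s.$$

At $\bar\theta$, the two values of $X_s$ are

$$X_0=\tau^{-1}\langle v,\xi\rangle,\qquad X_1=Ng-\gamma\tau^{-1}\langle\nabla g,\xi'\rangle.$$

Here $\xi=(\bar\theta-\gamma\theta^-)/\tau$ is independent of the past, and $\xi'=(\theta^--\gamma\bar\theta)/\tau$ is independent of $\bar\theta$. Both values lie in $\mathbb G$ by Lemma 6. Put $c(s,t)=\lim\mathbb E[X_sX_t]$.

**Step 2: the limit of the density.** Let $H$ be a probe, viewed as a function of $\bar\theta$ with the past and its own noise held fixed. Integration by parts gives $\mathbb E\langle\nabla H,F_s\rangle=\mathbb E[HX_s]$. Lemma 5 then gives, uniformly in $t$,

$$H(\theta_t)-H(\theta_0)\to\int_0^t\lim\mathbb E[HX_s]\,ds\quad\text{in probability}.\tag{10}$$

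Let $t_M\le2$ be the time at which we stop because $L_t$ reaches $M$, the flow explodes, or time runs out. A change of variables gives

$$\mathbb E[\,|R(\theta_t)|;\ t\le t_M,\ \text{no explosion}]\le e^M\,\mathbb E|R(\theta_0)|$$

for every integrable $R$. Apply this to the errors in approximating $X_0$ and $X_1$ by probes. With (10), it yields

$$\sup_{t\le t_M}\Big|L_t-\int_0^tX_s(\theta_0)\,ds-\int_0^t\!\!\int_0^sc(s,s')\,ds'\,ds\Big|\to0\quad\text{in probability}.$$

The subtracted process has a tight supremum and does not depend on $M$. Hence $\lim_M\limsup_n\Pr(t_M<2)=0$.

Put $X=X_0+X_1$ and $c_*=\lim\mathbb EX^2$. We obtain $L_2=X(\theta_0)+c_*/2+o_P(1)$. The same approximation gives $X(\theta_2)=X(\theta_0)+c_*+o_P(1)$.

Under the transported joint law of the past and the parameter, the log density ratio is therefore $X-c_*/2+o_P(1)$, with limit $\mathcal N(c_*/2,c_*)$. By Le Cam's first lemma [25, Chapter 6], such a limit implies mutual contiguity. So the expansion also holds under the original law, and the density ratios are uniformly integrable.

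**Step 3: integrating out the past.** We have $\mathbb E[\rho_j\nabla Y(\bar\theta^j)\mid\bar\theta]=\nabla P_{\rho_j}Y$. For a test function $\phi(\bar\theta)$, integration by parts gives

$$\mathbb E[\phi X]=\mathbb E\Big\langle\nabla\phi,\nabla\sum_j\alpha_j^TP_{\rho_j}Y\Big\rangle=\mathbb E[\phi\,T_\alpha].$$

Thus $\mathbb E[X\mid\bar\theta]=T_\alpha$. By Lemma 6(a), given $\bar\theta$, the variable $X-T_\alpha$ is asymptotically Gaussian with variance $c_*-\mathbb E\mathsf T_\alpha^2$. Take the conditional expectation of the density ratio truncated at a constant, and remove the truncation by uniform integrability. This gives (9).

Finally, (7) proves the last claim for averages of outputs with fresh noise. By the proof of Lemma 6, linear combinations of these approximate $H$ under $p$. By contiguity, they also approximate it in probability under $q^\alpha$. ∎

*Proof of Theorem 2(b).* If $\mathbb T=\{0\}$, do no training. Otherwise choose an orthonormal basis $\mathsf T=(\mathsf T_{\alpha^i})_i$ of $\mathbb T$, and write $\mathsf V=A\mathsf T$. At finite width put $T=(T_{\alpha^i})_i$ and $U=Y-AT$.

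For fixed $b$, let $\theta^b$ be the output of Lemma 7 with $\alpha=\sum_ib_i\alpha^i$. Its density is $e^{b\cdot T-|b|^2/2}+o_P(1)$, and

$$T(\theta^b)=T(\bar\theta)+b+o_P(1),\qquad U(\theta^b)=U(\bar\theta)+o_P(1).$$

Let $\varphi$ be the standard Gaussian density. The tilted conditional density of $\mathsf T$ given $\mathsf U=u$ is the continuous function

$$\psi(t\mid u)=\frac{\varphi(t)\,e^{-\mathcal L(u+At)}}{Z\,w(u)}.$$

The scheme draws all its noise, computes $\bar\theta$, and samples $t^*\sim\psi(\cdot\mid U(\bar\theta))$. It then trains with $b=t^*-T(\bar\theta)$, which is $O_P(1)$. Its output law is

$$q(E)=\int\mathbb E\big[\psi(T(\bar\theta)+b\mid U(\bar\theta));\ \theta^b\in E\big]\,db.$$

Restrict the integral to $|b|\le M$, and truncate $\psi$ and the density of $\theta^b$ at $M$. Bounded convergence gives, uniformly in $E$,

$$q(E)\ge\mathbb E_p[\Psi_M(U,T);E]-o(1),$$

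$$\Psi_M(u,t)=\big(\psi(t\mid u)\wedge M\big)\int_{|b|\le M}\big(e^{b\cdot t-|b|^2/2}\wedge M\big)\,db.$$

As $M\to\infty$, $\Psi_M$ increases to $\psi(t\mid u)/\varphi(t)$, which has expectation one at $(\mathsf U,\mathsf T)$. Since $q$ has mass one, $\lim_M\limsup_n\|q-\Psi_M\,p\|_{\rm TV}=0$. Consequently $dp_*/dq=w(U)+o_P(1)$ under both $p$ and $q$. Its law under $q$ converges to that of $w$.

To control second moments, skip training with probability $\varepsilon$, as in defensive importance sampling [10]. The new exact weight is at most $1/(\varepsilon Z_n)$, and at most $(1-\varepsilon)^{-1}$ times the old one. Its second moment equals its mean under $p_*$, and so has upper limit at most $\mathbb Ew^2/(1-\varepsilon)$.

Let $\varepsilon\to0$ slowly with $n$. The exact weights then converge to $w$ in law and in second moment. The claims for the Lambert weights follow from uniform integrability, using $\Lambda(x)\le x$ and $\log(\Lambda(x)/x)=-\Lambda(x)$. ∎

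## D Additional Proofs

*Proof of Corollary 3.* Since $\mathbb E[\mathsf U\mid\mathsf Y]=\Sigma K^{-1}\mathsf Y$, we have $\mathbb E_*[\beta^T\mathsf U]=D$. Jensen's inequality and the variational formula for the KL divergence give

$$\log\mathbb Ew^2\ge\mathbb E_*\log w\ge\mathbb E_*[\beta^T\mathsf U]-\log\mathbb Ee^{\beta^T\mathsf U}=D/2.$$

The canonical correlations of $\mathsf U$ and $\mathsf Y$ are at most $\sqrt\epsilon$. Nelson's inequality [20] therefore gives $\|\mathbb E[\phi(\mathsf Y)\mid\mathsf U]\|_2\le\|\phi(\mathsf Y)\|_{1+\epsilon}$. Take $\phi=e^{-\mathcal L}/Z$, which has mean one and is at most $1/Z$. This gives $\mathbb Ew^2\le Z^{-2\epsilon}$.

For the last claim, assume $D>0$. The event $\{\beta^T\mathsf U>D/2\}$ has prior probability at most $e^{-D/8}$. For convex $\mathcal L$, the tilted law is a log-concave perturbation of a Gaussian. So $\beta^T\mathsf U$ remains sub-Gaussian with variance proxy $D$, and the event has tilted probability at least $1-e^{-D/8}$. Apply Theorem 1 to each of the $M$ runs, take a union bound, and let $\varepsilon\to0$. ∎

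For nodes $\rho_j\in(0,1)$ and real $a_j$, write $E_k=1-k\sum_ja_j\rho_j^k$.

**Lemma 8.** *Fix an integer $k_0\ge2$. For any $r\ge1$ nodes and any coefficients,*

$$\sum_{k=k_0,k_0+2,\dots}k^{-5/2}E_k^2\ \ge\ c\,r^{-3/2}e^{-\pi\sqrt{6r}},$$

*where $c>0$ depends only on $k_0$.*

*Proof.* Write $k=k_0+2i$ and $\zeta_j=\rho_j^2$, and let $\mu(d\zeta)=\frac12\zeta^{k_0/2-1}d\zeta$ on $(0,1)$. Then

$$E_k/k=\int\zeta^i\,d\mu-\sum_ja_j\rho_j^{k_0}\zeta_j^i.$$

With $\delta=1/(4\sqrt r)$, define on the unit disc

$$\mathcal B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad H(\zeta)=\mathcal B(\zeta)^2(1-\zeta)^{-1/4+\delta}=\sum_iH_i\zeta^i.$$

We have $|\mathcal B|\le1$ and $|1-\zeta_j\zeta|\ge\max(1-\zeta_j,|1-\zeta|/2)$. Hence $|\mathcal B'|\le4r/|1-\zeta|$ and $|H'|\le9r|1-\zeta|^{-5/4+\delta}$. Integration in polar coordinates gives

$$\sum_i(i+1)^{1/2}H_i^2\le1+C\int_{|\zeta|<1}|H'|^2(1-|\zeta|)^{1/2}\,d\mathrm{Area}\le Cr^2/\delta.$$

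In particular $\sum_i|H_i|/(i+1)<\infty$, so $H$ can be integrated term by term. Since $H$ vanishes at the nodes, $\sum_iH_iE_k/k=\int H\,d\mu$. By Cauchy–Schwarz, the sum in the lemma is at least $c\,r^{-5/2}(\int H\,d\mu)^2$.

Substitute $\zeta=\tanh(u/2)$ and $\zeta_j=\tanh(u_j/2)$. The factors of $\mathcal B$ become $\tanh((u-u_j)/2)$. For $u\ge1$ we have $H\,d\mu\ge c\,\mathcal B^2e^{-(3/4+\delta)u}du$.

The function $\log\tanh^2(u/2)$ is nonpositive and has integral $-\pi^2$ over $\mathbb R$. Jensen's inequality on $[1,1+R]$ therefore gives

$$\int H\,d\mu\ge cR\exp\Big(-\frac{\pi^2r}R-\frac{3R}8-\frac{\delta R}2\Big).$$

At $R=\pi\sqrt{8r/3}$, the right side is at least $c\sqrt r\,e^{-\pi\sqrt{3r/2}}$. Squaring proves the lemma. ∎

**Lemma 9.** *For large $A$ there are at most $2A^2/(3\pi^2)+CA\log A$ nodes, with coefficients, such that for all $k\ge1$,*

$$|E_k|\le CA^2\min(1,k^{3/4}e^{-A}).$$

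*Proof.* Let $\phi(u)=(Au-\frac38u^2)/\pi^2$. Then $\phi'\ge1$ for $u\le u_*=\frac43(A-\pi^2)$. Choose $u_-\in[-2\log A-1,-2\log A]$ and $u_+\in[u_*-1,u_*]$ with $\phi(u_\pm)\in\mathbb Z+\frac12$.

Let the $u_j$ be the points of $(u_-,u_+)$ where $\phi$ is an integer. Their number is $\phi(u_+)-\phi(u_-)$, which obeys the stated bound. Put

$$\rho_j=\exp(-e^{-u_j}),\qquad a_j=\frac{e^{-u_j}}{\phi'(u_j)},\qquad F(u)=ke^{-u}\exp(-ke^{-u}).$$

Then $E_k=\int_{\mathbb R}F-\sum_jF(u_j)/\phi'(u_j)$. Each summand lies in $[0,1]$, which settles the case $k>e^{4A/3}$. Now assume $k\le e^{4A/3}$.

Consider the rectangle $u_-\le u\le u_+$, $|v|\le\frac\pi2(1-1/A)$ in the complex plane. On it,

$$\phi(u+iv)=\phi(u)+\frac{3v^2}{8\pi^2}+iv\phi'(u),\qquad|F(u+iv)|\le ke^{-u}\exp(-ke^{-u}/A).$$

The only poles of $\cot(\pi\phi)$ in the rectangle are the $u_j$. Let $Q=e^{2\pi i\phi}$ in the upper half and $Q=e^{-2\pi i\phi}$ in the lower half. Then $\cot(\pi\phi)/(2i)=\mp(\frac12+\frac Q{1-Q})$, and the residue theorem gives

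$$\Big|\sum_j\frac{F(u_j)}{\phi'(u_j)}-\int_{u_-}^{u_+}F\Big|\le\oint|F|\,\Big|\frac Q{1-Q}\Big|.$$

On the horizontal sides, $|Q|\le\min(\frac12,Ce^{-A+3u/4})$. They contribute at most

$$Ce^{-A}\int_{\mathbb R}ke^{-u/4}\exp(-ke^{-u}/A)\,du\le CA^{1/4}k^{3/4}e^{-A}.$$

On the vertical sides, $\operatorname{Re}\phi\in\mathbb Z+[\frac12,\frac12+\frac3{32}]$. So $\operatorname{Re}Q\le0$ and $|Q/(1-Q)|\le1$.

Since $ke^{-u_-}\ge A^2$, the left side and the tail $\int_{-\infty}^{u_-}F$ contribute at most $CA^2e^{-A}$. The right side and the tail $\int_{u_+}^\infty F$ contribute at most $Cke^{-4A/3}\le Ck^{3/4}e^{-A}$. ∎

*Proof of Theorem 4.* By (6) and Gershgorin's theorem, $\frac12I\preceq G^{\odot j}\preceq\frac32I$ for all $j\ge\ell$.

(a) The function $\kappa(1,\cdot)$ is not a polynomial, and $\kappa_{kj}=0$ for $j>k$. So there are two distinct orders $k,k'$ with $K_k,K_{k'}\succeq cI$. Eq. (4) gives

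$$D\ge c\min_{\alpha_0}\big(|\beta-k\alpha_0|^2+|\beta-k'\alpha_0|^2\big)\ge c'|\beta|^2.$$

Corollary 3 and (6) give the lower bound. The upper bound follows from $w\le1/Z$ and $\mathbb Ew=1$.

(b) By (a), we may assume $r\ge1$.

**Lower bound.** By (8), $K_k\succeq ck^{-5/2}I$ along a progression $k_0,k_0+2,\dots$, where $k_0$ depends only on $d$ and $\ell$. An admissible $\alpha$ has $\alpha_r=0$. Projecting on $\beta$ gives $|\beta-k\alpha(k)|^2\ge|\beta|^2E_k^2$, with $a_j=\beta^T\alpha_j/|\beta|^2$.

Eq. (4) and Lemma 8 now give $D\ge cm\,r^{-3/2}e^{-\pi\sqrt{6r}}$ for every schedule. Apply Corollary 3.

**Upper bound.** Put $\kappa_k=\sum_j\kappa_{kj}$. We first show that

$$\sum_{l\ge k}\kappa_l\le Ck^{-3/2}.\tag{11}$$

For smooth activations this follows from Lemma 5(c). For ReLU, $\hat\sigma'$ is Hölder continuous of order $1/2$, and hence so is $\partial_\rho\kappa(\cdot,1)$. Thus $\sum_ll\kappa_l(1-\rho^{l-1})\le C\sqrt{1-\rho}$. Taking $\rho=1-1/k$ gives (11).

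For large $r$, apply Lemma 9 with $A=\pi\sqrt{3r/2}-C\log r$, which needs at most $r$ nodes. Use these nodes as the schedule, adding nodes with coefficient zero if necessary. Summing over dyadic ranges with (11) gives

$$\epsilon_0:=\sum_k\kappa_kE_k^2\le CA^5e^{-2A}\le r^Ce^{-\pi\sqrt{6r}}.$$

The choice $\alpha_j=a_ju$ in (4) shows that $\Sigma\preceq\sum_{k,j}E_k^2\kappa_{kj}G^{\odot j}$.

Every $G^{\odot j}$ that occurs here satisfies $G^{\odot j}\preceq CK$. For the finitely many $j<\ell$, it has a positive coefficient in $K$. For $j\ge\ell$, we have $G^{\odot j}\preceq\frac32I$ and $K\succeq cI$.

Hence $\Sigma\preceq C\epsilon_0K$, and Corollary 3 gives $\log(1/\mathrm{eff}_r)\le2C\epsilon_0Bm$. For bounded $r$, the bound $\log(1/\mathrm{eff}_r)\le Bm$ suffices. ∎
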